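# Partitioned Preference in Linear Time: Optimal Numerical Integration for the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of evaluating the Plackett-Luce (PL) likelihood when $N$ items are sorted into $M$ ordered partitions and the order inside each partition is hidden. Ma et al. (2021) reduce this task to one-dimensional integrals. For bounded utility scores and a fixed number of partitions, they reach absolute error $\epsilon$ in time $O(N+S^3/\epsilon)$, where $S$ is the largest size among the top $M-1$ partitions. We show that $(1+o(1))\log^2(1/\epsilon)/(2\pi^2)$ nodes per integral give *relative* error $\epsilon$, for all scores and all partition sizes. The same nodes give the gradients. This count is optimal, including its leading constant, among deterministic adaptive methods that see only values of the integrand. We also give an evaluation algorithm. For fixed $M$ and any inverse-polynomial accuracy, it computes the log-likelihood and its full gradient in $O(N)$ operations.

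## 1 Introduction

The feedback collected by a ranking system is seldom a complete order. Clicks, star ratings and label sets sort the items into a few tiers and say nothing about the order inside a tier. Such data are called *partitioned preferences*. A listwise learning-to-rank (LTR) method based on the Plackett-Luce (PL) model (Luce, 1959; Plackett, 1975) needs their log-likelihood and its gradient at every training step. By definition, this likelihood is a sum over factorially many rankings.

Ma et al. (2021) made the computation tractable by writing the likelihood as a product of one-dimensional integrals and applying the mid-point rule. Their Theorem 1 assumes that the shifted utility scores are bounded. For a partition of size $n$, it gives absolute error $\epsilon$ for the likelihood integral with $O(n/\epsilon)$ nodes. It gives absolute error $\epsilon/n$ for each gradient integral with $O(n^2/\epsilon)$ nodes. The constants depend on the score bounds.

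Apart from its cost, this guarantee does not control the training objective. With two partitions and equal scores, the likelihood is $1/\binom Nn$. Zero is then usually an accurate answer in absolute terms, although it says nothing about the log-likelihood.

In this paper, we obtain relative error, remove the assumptions on the scores, and determine the optimal number of nodes. The main observation is that the negative logarithm of the integrand has a decreasing second derivative, which also controls the growth of the integrand off the real axis. On the interval that carries the integral, this curvature sums to $O(\log(1/\epsilon))$ over all dyadic scales, whatever the number of items. Few scales can therefore be difficult, and second differences reveal which ones are.

| | Ma et al. (2021) | This paper |
|---|---|---|
| Scores | bounded | arbitrary |
| Likelihood error | absolute | relative |
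| Nodes for a likelihood integral | $O(n/\epsilon)$ | $(1+o(1))\log^2(1/\epsilon)/(2\pi^2)$ |
| Nodes for gradient integrals, error $\epsilon/n$ | $O(n^2/\epsilon)$ | $O(\log^2(n/\epsilon))$ |
| Lower bound for a likelihood integral | none | matches the leading constant |
| Time for fixed $M$ | $O(N+S^3/\epsilon)$ | $O(N+S\log^2(1/\epsilon))$, and $O(N)$ if $\epsilon\ge N^{-O(1)}$ |

## 2 Related Work

### 2.1 Likelihood of Partial Rankings

The integral studied here also appears in biased urn sampling (Chesson, 1976), in Cox regression with ties (DeLong et al., 1994), and in gradient estimation from unordered samples (Kool et al., 2020). Fog (2008) evaluates it after a change of variable adapted to its peak, an idea that our method shares.

The closest guarantee known to us is that of Ma et al. (2021), which Ma, Zhang and Mei (2022) reuse for general partial rankings. Two recent papers integrate related PL quantities. Jolly and Xavier (2026) apply Gauss-Laguerre quadrature to sums of set probabilities and certify no error rate. Inariba (2026) computes placement probabilities on a fixed lattice of nodes. We know of no earlier relative-error bound for our integral that is uniform in the scores and the partition size.

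### 2.2 Quadrature for Analytic Integrands

Our upper bound uses the classical contour analysis of equispaced rules (Trefethen and Weideman, 2014), double-exponential decay (Takahasi and Mori, 1974), and linearly tapered node clustering (Trefethen et al., 2021). Squared-logarithmic node counts are familiar for Hardy spaces (Andersson, 1980) and exponential sums (Braess and Hackbusch, 2005). Applying such theory requires a bound on the integrand in the complex plane, and bounding its $n$ factors separately gives only $2^n$. The main work in our upper bound is to remove the dependence on $n$.

Lower bounds for Hardy spaces do not apply to the much smaller, nonlinear family of PL integrands. We prove one directly. It uses points of the type introduced by Ganelius (1976), a zero-counting idea of Friedland and Yomdin (2013), and the penalty approach to Lagrange multipliers (McShane, 1973).

**Algorithmic tools.** Binary search over dyadic scales was used for log-concave densities by Chewi et al. (2022). Compressing a sum by interpolation is standard in fast multipole methods (Fong and Darve, 2009).

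## 3 Approach

### 3.1 Problem Formulation

**Definition 1 (PL model).** Given scores $w\in\mathbb R^N$, the ranking $(i_1,\dots,i_N)$ has probability $\prod_{j=1}^N e^{w_{i_j}}/\sum_{k\ge j}e^{w_{i_k}}$.

**Definition 2 (Partitioned preference).** Let the nonempty sets $S_1,\dots,S_M$ partition the items. The event $S_1\succ\dots\succ S_M$ holds when all of $S_m$ is ranked before all of $S_{m+1}$, for every $m<M$.

Write $n_m=|S_m|$, $R_m=\bigcup_{r\ge m}S_r$ and $w_R=\log\sum_{j\in R}e^{w_j}$.

**Lemma 1 (Ma et al., 2021, Lemma 1 and Proposition 1).** *The probability of $S_1\succ\dots\succ S_M$ equals*
$$\prod_{m=1}^{M-1}\int_0^1\prod_{i\in S_m}\left(1-u^{\exp(w_i-w_{R_{m+1}})}\right)du .$$

Fix one factor. Put $n=n_m$, $a_i=\exp(w_i-w_{R_{m+1}})$, $u=e^{-t}$ and $q(z)=z/(e^z-1)$. Define
$$f(t)=e^{-t}\prod_{i=1}^n(1-e^{-a_it}),\qquad P=\int_0^\infty f(t)\,dt,\qquad G_i=\int_0^\infty f(t)\,q(a_it)\,dt. \tag{1}$$
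The factor equals $P$, and $0\le G_i\le P$. Differentiating under the integral gives
$$\frac{\partial\log P}{\partial w_i}=\frac{G_i}{P}\quad(i\in S_m),\qquad 
\frac{\partial\log P}{\partial w_j}=-e^{w_j-w_{R_{m+1}}}\sum_{i\in S_m}\frac{G_i}{P}\quad(j\in R_{m+1}). \tag{2}$$
The other partial derivatives vanish. Every vector $a\in(0,\infty)^n$ occurs, already for $M=2$.

Throughout, $0<\epsilon\le1/10$ and $L_\epsilon=\log(1/\epsilon)$. The letter $C$ and the $O(\cdot)$ notation denote absolute constants unless stated otherwise. The value of $C$ may change from line to line.

### 3.2 Optimal Evaluation of the Likelihood and Gradients

**The shape of the integrand.** Let
$$h(x)=-\log(1-e^{-x}),\qquad H(t)=\sum_i h(a_it),\qquad \phi(t)=-\log f(t)=t+H(t).$$

**Proposition 1.** *On $(0,\infty)$ we have $\phi'<1$, and $\phi''$ is positive and decreasing. For $z=t+\mathrm iy$ with $t>0$,*
$$|f(z)|\le f(t)\exp\left(y^2\phi''(t)/2\right),\qquad |q(z)|\le |z|/t. \tag{3}$$

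Since $\phi$ tends to infinity at both ends, it has a unique minimizer $t_*$. Put $\phi_*=\phi(t_*)$ and $f_*=f(t_*)$. The next lemma locates the mass of $f$.

**Lemma 2.** *Let $L$ exceed an absolute constant. From $O(L+\log\log(n+2))$ values of $f$, one can find $t_0,W>0$ such that*

1. *$\phi\le\phi_*+CL$ on $[t_0,t_0+W]$;*
2. *$Wf_*\le CLP$;*
3. *the integral of $f$ outside $[t_0+We^{-L},\,t_0+W/2]$ is at most $Ce^{-L}Wf_*$.*

**The integration rule.** Take $L=L_\epsilon+C\log L_\epsilon$ with $C$ large, and set
$$B=L^{1/4},\qquad \theta=\frac\pi2-\frac1B,\qquad V=2\log(4L),\qquad J=\lceil (L+2V)/B\rceil .$$
Let $\sigma(x)=1/(1+e^{-x})$ and substitute $t=z(x):=t_0+W\sigma(x)$. We split the $x$-axis using the smooth step $\Phi(x)=\sigma(\sinh(x/2))$. For $0\le j<J$, define
$$\omega_j(x)=\Phi(x+(j+1)B-V)-\Phi(x+jB-V),\qquad I_j=[-(j+1)B,\ 2V-jB].$$
We measure the curvature on each block from the values $\phi_k=\phi(t_0+W2^{-k})$:
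$$\Delta_k=\phi_k-3\phi_{k+1}+2\phi_{k+2},\qquad 
\Gamma_j=\max\{\Delta_k:\ k\ge1,\ \operatorname{dist}(-k\log2,I_j)\le V\}.$$
To approximate $\int_0^\infty fg$, apply the composite mid-point rule to $\omega_j(x)f(z(x))g(z(x))z'(x)$ on $I_j$ with
$$T_j=\left\lceil\frac{B+2V}{2\pi\theta}\Big(1+(L-jB)_++11B^2\Gamma_j\Big)\right\rceil \tag{4}$$
intervals, and sum over $j$. The result has the form $\sum_{k=1}^Tv_kf(t_k)g(t_k)$ with $v_k>0$. Call it $\widehat P$ when $g=1$, and $\widehat G_i$ when $g(t)=q(a_it)$.

**Theorem 1.** *For every $n\ge1$ and every $a\in(0,\infty)^n$, the rule has*
$$T\le\frac{L_\epsilon^2}{2\pi^2}+CL_\epsilon^{7/4}\log L_\epsilon$$
*nodes, and it satisfies*

*(a) $|\widehat P-P|\le\epsilon P$;*

*(b) $|\widehat G_i-G_i|\le\epsilon P$ for every $i$.*

*Constructing the rule takes $O(L_\epsilon+\log\log(n+2))$ values of $f$ and no other knowledge of $a$ or $n$. If $\epsilon P$ is relaxed to $\epsilon$ in (a) and (b), a variant takes $O(L_\epsilon)$ values.*

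The $(m,i)$-th gradient integral of Ma et al. (2021) is $-G_i/a_i$. Since $P\le\int_0^\infty e^{-t}a_it\,dt=a_i$, part (b) bounds its error by $\epsilon$. Their target $\epsilon/n$ is therefore met with $O(\log^2(n/\epsilon))$ nodes.

**Optimality.** An *adaptive method* requests values of $f$ one at a time. Each node, and the final output, may be an arbitrary function of the values received so far. The method is given neither $a$ nor $n$. Let $T^*(\epsilon)$ be the least number of requests with which such a method approximates $P$ to absolute error $\epsilon$ for all integrands (1).

**Theorem 2.** *We have $T^*(\epsilon)\ge L_\epsilon^2/(2\pi^2)-CL_\epsilon\log L_\epsilon$. Together with Theorem 1, this gives*
$$\lim_{\epsilon\to0}\frac{T^*(\epsilon)}{\log^2(1/\epsilon)}=\frac1{2\pi^2}.$$

As $P\le1$, the lower bound also holds for relative error. It is a worst case over all partition sizes, and its hard instances are very large. It counts values of the integrand and is not a lower bound on running time.

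**Computation cost.** We charge unit cost for real arithmetic, comparisons, $\exp$, $\log$, and rounding to an array index. Direct evaluation costs $O(n)$ per node. For a large partition, most of this work can be shared between nodes.

**Theorem 3.** *Let $\bar L=\log(M/\epsilon)$. For arbitrary scores, the log-likelihood can be computed to error $\epsilon$, and its gradient with respect to $w$ to $\ell_1$-error $\epsilon$, in*
$$O\left(N+\sum_{m<M}\min\left\{n_m\bar L^2,\ \frac{n_m\bar L}{\log(2n_m)}+\bar L^6\right\}\right)$$
*operations. If $\epsilon\ge N^{-\kappa}$ and $M\le N^{1-\gamma}$ for fixed $\kappa,\gamma>0$, this is $O_{\kappa,\gamma}(N)$.*

Writing out the gradient already takes $N$ operations, so the last bound is optimal.

### 3.3 Consequence for Generalized Rank-Breaking

Generalized rank-breaking (Khetan and Oh, 2018) extracts ordered partitions from a partial order and maximizes their PL likelihood. Ma, Zhang and Mei (2022) evaluate this objective by numerical integration at cubic cost. The partitions need to be extracted only once. After that, Theorem 3 gives the objective and its gradient in nearly linear time. Its guarantee continues to hold however far the scores move during training.

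## 4 Conclusion

The PL integral for a partition of unrestricted size needs asymptotically $\log^2(1/\epsilon)/(2\pi^2)$ nodes. That many nodes also give relative accuracy and the gradients, with no assumption on the scores.

Our analysis concerns discretization error in exact arithmetic. The parameters were chosen for the leading constant, and we have not tuned them for ordinary tolerances. We do not know whether the $\log\log n$ preliminary evaluations are necessary for relative error.

## A Appendix

### A.1 Proof of Proposition 1

The expansion
$$H(z)=\sum_i\sum_{r\ge1}r^{-1}e^{-ra_iz}\qquad(\operatorname{Re}z>0)$$
has positive coefficients, which gives the claims about $\phi'$ and $\phi''$. Using $1-\cos s\le s^2/2$,
$$\log\frac{|f(z)|}{f(t)}=\sum_{i,r}r^{-1}e^{-ra_it}\big(1-\cos(ra_iy)\big)\le\frac{y^2}2H''(t).$$
Finally, $|e^z-1|\ge e^t-1\ge t$. ∎

### A.2 Proof of Lemma 2

We locate the mode, then the width, and then the left edge of the mass.

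Set $\phi=+\infty$ on $(-\infty,0]$. Taylor's formula gives $\phi(t_*\pm s)-\phi_*=s^2\int_0^1(1-v)\phi''(t_*\pm vs)\,dv$ inside the domain. Since $\phi''$ decreases, for $s>0$ and $k\ge1$ we have
$$\phi(t_*-s)\ge\phi(t_*+s),\qquad \phi(t_*+ks)-\phi_*\le k^2\big(\phi(t_*+s)-\phi_*\big). \tag{5}$$

Let $\psi=-H'$, so that $\psi(t_*)=1$. The function $t\psi(t)=\sum_iq(a_it)$ is decreasing and at most $n$. Hence $t_*\le n$, $\phi'\ge1/2$ on $[2t_*,\infty)$, and $-\psi'(t)\ge\psi(t)/t$.

**Step 1: find $c\in[t_*,t_*+4]$.** Put
$$D(t)=H(t)-H(t+1)=\int_t^{t+1}\psi .$$
This is a positive combination of decaying exponentials. So $D$ is decreasing and log-convex, and $D''$ is decreasing. Moreover,
$$-D'(t)\ge D(t)/(t+1),\quad\text{so } (t+1)D(t)\text{ is nonincreasing}. \tag{6}$$
Since $D(0+)=\infty$ and $D(\infty)=0$, there is a root $\tau$ of $D=1$. It satisfies $\tau\le t_*\le\tau+1$.

If $D(2)\le1$, take $c=3$. Otherwise let
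$$\nu=\max(e,D(1))\le n+2,\qquad \alpha=1/\log\nu,\qquad \beta=64e/\alpha^2 .$$
By (6), $2<\tau\le2\nu$. Log-convexity gives $D((1-\alpha)\tau+\alpha)\le\nu^\alpha=e$. Thus $D\le e$ on $[(1-\alpha/2)\tau,\infty)$. Taylor's formula gives $D(t-s)\ge s^2D''(t)/2$, and taking $s=\alpha\tau/4$ yields
$$D''(t)\le\beta/(2\tau^2)\qquad\text{for }t\ge(1-\alpha/4)\tau .$$

Suppose that we know an interval $[x,y]\ni\tau$ of length at most $\delta\tau$, where $\beta\delta\le1/2$. By (6), $|D'(\tau)|\ge1/(2\tau)$, so $|D'|\ge1/(4\tau)$ on this interval. The chord of $D$ over $[x,y]$ differs from $D$ by at most $\beta\delta^2/16$. The point where the chord equals 1 is therefore within $\beta\delta^2\tau/4\le\beta\delta^2y/4$ of $\tau$. Since $y\le2\tau$, this gives a new interval of length at most $\beta\delta^2\tau$. Each round thus squares $\beta\delta$.

Bisection of $\log t$ for $t\in[2,2\nu]$ supplies the first interval in $O(1+\log\log\nu)$ steps. After $O(1+\log\log\nu)$ chord rounds, the length is at most 1. Take $c=y+1$. Since $\phi'<1$, we have $\phi(c)\le\phi_*+4$.

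**Step 2: find the width.** Find a power of two $d$ with
$$\phi(c+d/2)\le\phi(c)+L+1,\qquad \phi(c+d)\ge\phi(c)+L-1 .$$
The slack of 1, here and in Step 3, is for use in A.5. The test $\phi(c+d)\ge\phi(c)+L$ fails at $d=1$ and passes for $d\ge2t_*+2L+2$. Doubling and then bisecting the exponent finds $d$ with $O(\log\log(t_*+L))$ values. Since $\phi'<1$, we have $d\ge L-1\ge8$.

**Step 3: find the left edge.** By (5) and $d\ge2(c-t_*)$, we have $\phi(c-2d)\ge\phi(c+d)$. So $O(L)$ bisection steps on $[\max(0,c-2d),c]$ give $t_0'<t_0$ with
$$t_0-t_0'\le de^{-L},\qquad \phi(t_0')\ge\phi(c)+L-1,\qquad\phi(t_0)\le\phi(c)+L+1 .$$
Set $W=6d$. Then $t_0+W/2\ge c+d$.

**Verification.** We have $0<t_0+W-t_*\le12(c+d/2-t_*)$. By (5), $\phi(t_0+W)\le\phi_*+144(L+5)$. Also $\phi(t_0)\le\phi_*+L+5$, so convexity gives property 1.

Convexity also gives $\phi\le\phi_*+1$ on $[t_*,\,t_*+d/(2L+10)]$, which proves property 2.

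Finally, convexity shows that $\phi(c+d+s)$ and $\phi(t_0'-s)$ are both at least $\phi_*+L-1+s/d$ for $s\ge0$. These two tails contribute at most $Cde^{-L}f_*$. The remaining interval $[t_0',t_0+We^{-L}]$ has length at most $7de^{-L}$. This proves property 3. ∎

### A.3 Proof of Theorem 1

We first record a version of the classical contour bound for the mid-point rule.

**Lemma 3.** *Let $U$ be analytic near the rectangle $I\times[-\theta,\theta]$, and let $\gamma\ge0$. Suppose that $|U(x+\mathrm iy)|\le Ae^{\gamma|y|}$ on the rectangle and $|U(x+\mathrm iy)|\le\eta Ae^{\gamma|y|}$ on its vertical sides. If the step $\delta$ satisfies $2\pi\theta/\delta\ge\gamma\theta+\mu$ with $\mu\ge1$, then the composite mid-point rule on $I$ has error at most $4A|I|e^{-\mu}+4\theta\eta A$.*

*Proof.* Translate $I$ to start at 0. The kernel $k(\zeta)=1/(1+e^{-2\pi\mathrm i\zeta/\delta})$ has residue $\delta/(2\pi\mathrm i)$ at each mid-point. The mid-point sum is therefore $\oint Uk$ around the rectangle. Moving $\int_IU$ to the lower half of this contour, the error becomes
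$$\int_{\text{upper}}Uk+\int_{\text{lower}}U(k-1).$$
The relevant kernel is at most $2e^{-2\pi\theta/\delta}$ in modulus on the horizontal sides. It is at most $e^{-2\pi|y|/\delta}\le e^{-\gamma|y|}$ on the vertical sides. Adding the four sides gives the bound. ∎

**Proof of parts (a) and (b).** Let $g=1$ or $g(t)=q(a_it)$. Write $\zeta=x+\mathrm iy$ with $|y|\le\theta$. We bound each factor of
$$U_j(\zeta)=\omega_j(\zeta)\,f(z(\zeta))\,g(z(\zeta))\,z'(\zeta).$$

*The map.* The number $1+e^{-\zeta}$ has argument at most $|y|$ in absolute value. Its modulus lies between $\max(1,e^{-x})$ and twice that. With $x_-=\min(x,0)$, and using $\sigma'(\zeta)=\sigma(\zeta)\sigma(-\zeta)$, we get
$$|\arg\sigma(\zeta)|\le|y|,\qquad \tfrac12e^{x_-}\cos\theta\le\operatorname{Re}\sigma(\zeta)\le e^{x_-},\qquad|\sigma'(\zeta)|\le e^{x}. \tag{7}$$
In particular $|\arg z(\zeta)|\le\theta$. By (3), $|g(z(\zeta))|\le1/\cos\theta\le2B$.

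*The smooth step.* Write $\sinh(\zeta/2)=p+\mathrm ip'$. Then $p=\sinh(x/2)\cos(y/2)$ and $p'^2\le p^2+1/2$. We have
$$|1+e^{-p-\mathrm ip'}|\ge\tfrac12\max(1,e^{-p}).$$
For $|p|\le1$ this holds because $|p'|<\pi/2$, and for $|p|>1$ it follows from the triangle inequality. So $\Phi$ is analytic in the strip, with $|\Phi|\le2\min(1,e^p)$.

If $x\le-V$, then $p\le-\sinh(V/2)/\sqrt2\le-L$. Since $1-\Phi(\zeta)=\Phi(-\zeta)$, it follows that
$$|\omega_j(\zeta)|\le4,\qquad\text{and}\qquad|\omega_j(\zeta)|\le4e^{-L}\ \text{ if }x\notin\operatorname{int}I_j. \tag{8}$$

*The integrand.* Put $s_k=W2^{-k}$. The mean value theorem for divided differences gives $\Delta_k=\frac3{16}s_k^2\phi''(\xi)$ for some $\xi\le t_0+s_k$. Hence
$$\Delta_k\ge\tfrac3{16}s_k^2\,\phi''(t_0+s_k)>0 .$$
Let $x\in I_j$ and $s=W\operatorname{Re}\sigma(\zeta)$, and choose $k\ge1$ with $s_k\le s\le2s_k$. We have $x_-\in I_j$, and (7) places $-k\log2$ within $\log(8B)\le V$ of $x_-$. Therefore $\Delta_k\le\Gamma_j$.

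Since $|\operatorname{Im}z(\zeta)|\le s\tan|y|$, inequality (3) gives
$$|f(z(\zeta))|\le f_*\exp\left(\tfrac{32}3\Gamma_j\tan^2y\right)\le f_*\exp\left(11B^2\Gamma_j|y|/\theta\right).$$
The last step uses the convexity of $\tan^2$ and $\tan\theta\le B$.

*The error.* By (4), Lemma 3 applies to $U_j$ on $I_j$ with
$$A=8BWf_*e^{2V-jB},\qquad\gamma=11B^2\Gamma_j/\theta,\qquad\eta=e^{-L},\qquad\mu=1+(L-jB)_+ .$$
Since $e^{2V}=(4L)^4$, the mid-point errors of all blocks sum to at most $L^Ce^{-L}Wf_*$.

On the real axis $0\le g\le1$ and $\omega_j>0$. Also $\sum_j\omega_j(x)=\Phi(x+JB-V)-\Phi(x-V)$. By the bounds on $\Phi$ and (8), the function $\sum_j\omega_j\mathbf 1_{I_j}$ lies in $[0,1]$ and is at least $1-4(J+1)e^{-L}$ on $[-L,0]$. The image $z([-L,0])$ contains the interval in property 3 of Lemma 2.

Properties 2 and 3 now bound the total error by $L^Ce^{-L}P$. This is at most $\epsilon P$ by the choice of $L$.

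**The number of nodes.** The differences $\Delta_k$ telescope. By property 1, for every $K$,
$$\sum_{k=1}^K\Delta_k=(\phi_1-\phi_{K+1})+2(\phi_{K+2}-\phi_2)\le CL .$$
Each $k$ enters $O(1+V/B)=O(1)$ blocks, so $\sum_j\Gamma_j=O(L)$. Also $\sum_j(L-jB)_+\le L+L^2/(2B)$. Hence
$$\sum_jT_j\le J+\frac{B+2V}{2\pi\theta}\left(\frac{L^2}{2B}+O(LB^2)\right)=\frac{L^2}{2\pi^2}+O(L^{7/4}\log L).$$
Substituting $L=L_\epsilon+C\log L_\epsilon$ gives the stated count. Computing all $\Gamma_j$ takes $O(L)$ values of $f$, in addition to those of Lemma 2.

**Absolute error.** First evaluate $D(L)$, with $D$ as in A.2. If $D(L)\ge1$, then $t_*\ge L$ and $f(t)\le\min(e^{-L},e^{-t})$. So $G_i\le P\le(L+1)e^{-L}\le\epsilon$, and the empty rule suffices.

Otherwise $\tau<L$, and ordinary bisection on $[0,L]$ replaces Step 1 of A.2. All three steps then take $O(L)$ values. ∎

### A.4 Proof of Theorem 2

We construct a family of integrands with infinitely many factors. On this family, the gradient of $P$ stays away from the span of the gradients of any $T$ observations. A penalty argument then changes $P$ while keeping the observations fixed. Finally, we return to finitely many factors.

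By adding unused requests, we may assume that the method uses exactly $T$ distinct positive nodes and that $T$ exceeds a large absolute constant. We use the standard consequence of Rolle's theorem that a nonzero real combination of $K$ real exponentials has at most $K-1$ real zeros, counted with multiplicity.

Set
$$K=2T+1,\qquad k_0=T^4,\qquad\Lambda=k_0e^{\pi\sqrt K},\qquad\mathcal K=\{\lceil\Lambda e^{-\pi\sqrt j}\rceil:1\le j\le K\}.$$
The set $\mathcal K$ consists of $K$ distinct integers in $[k_0,\Lambda]$. Let $\mathcal Q=\prod_{k\ge k_0}[k-\frac14,k+\frac14]$, which is compact in the product topology. In the next two lemmas, $\lambda\in\mathcal Q$ is arbitrary.

**Lemma 4.** *If $g(s)=\sum_{k\in\mathcal K}c_ke^{-\lambda_ks}$, then $\max_k|c_k|\le C\Lambda\int_0^\infty|g|$.*

*Proof.* Consider
$$\Big(\sum_{k\in\mathcal K}\frac{c_k}{\zeta+\lambda_k}\Big)\prod_{k\in\mathcal K}\frac{\zeta+\lambda_k}{\zeta-\lambda_k}.$$
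This function is analytic in the closed left half-plane and vanishes at infinity. Its first factor is the Laplace transform of $g$, so it is bounded by $\int_0^\infty|g|$ on the imaginary axis. Put $\chi(u)=\log\coth(u/2)$. The maximum principle at $\zeta=-\lambda_k$ gives
$$|c_k|\le2\lambda_k\exp\Big(\sum_{k'\in\mathcal K\setminus\{k\}}\chi\big(|\log\lambda_{k'}-\log\lambda_k|\big)\Big)\int_0^\infty|g| .$$

If $k$ corresponds to the index $j$, then $\log\lambda_k$ is within $2/k_0$ of $\log\Lambda-\pi\sqrt j$. These ideal values are at least $1/\sqrt K$ apart, and $|\chi'(u)|\le1/u$. Substituting them changes the sum by $O(K^{3/2}/k_0)=O(1)$.

The function $\chi(u)=2\sum_{r\text{ odd}}e^{-ru}/r$ is decreasing, and $\int_0^\infty\chi=\pi^2/4$. Thus
$$\sum_{j'\ne j}\chi\big(\pi|\sqrt{j'}-\sqrt j|\big)\le\int_0^\infty\chi\big(\pi|\sqrt v-\sqrt j|\big)\,dv\le\int_{\mathbb R}2(\sqrt j+|u|)\chi(\pi|u|)\,du=\pi\sqrt j+O(1).$$
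Since $\lambda_k\le2\Lambda e^{-\pi\sqrt j}$, the lemma follows. ∎

**Lemma 5.** *Let $E(x)=\sum_{j=1}^Tv_je^{-xt_j}$ with real $v_j$ and $t_j>0$. For $x\ge2k_0-1$,*
$$|E(x)|\le e^{CT^3}\max\{|E(\lambda_k)|:\lambda_k\in[x-2T-4,\,x]\}.$$

*Proof.* Let $Z$ exceed the maximum. The interval contains at least $2T+2$ consecutive points $\lambda_k$. The functions $E-Z$ and $E+Z$ have at most $2T$ zeros in total. So $|E|\le Z$ on some gap between consecutive points, and this gap has length at least $1/2$.

Let $\mathsf S$ be the shift by $\delta=1/(2T)$. The identity $\prod_j(\mathsf S-e^{-\delta t_j})E=0$ gives
$$|E(y+T\delta)|\le2^T\max_{0\le i<T}|E(y+i\delta)| .$$
Extending the gap by $\delta$ to the right therefore multiplies the bound by at most $2^T$. We reach $x$ after $O(T^2)$ extensions. Now let $Z$ decrease to the maximum. ∎

**The hard family.** Put $\Omega(x)=\exp\big(\frac34\min(x,\sqrt{\Lambda x})\big)$. Its logarithm is increasing and $\frac34$-Lipschitz, and $\Omega(rx)\ge\Omega(x)^{\sqrt r}$ for $r\ge1$.

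Take $m_k=\lceil e^k/K\rceil$ for $k\in\mathcal K$, and $m_k=\lceil\Omega(k)\rceil$ for all other $k\ge k_0$. In both cases $m_k\ge\Omega(k)$. Giving weight $\lambda_k$ to $m_k$ items, define
$$H_\lambda(t)=\sum_{k\ge k_0}m_kh(\lambda_kt),\qquad f_\lambda(t)=e^{-t-H_\lambda(t)},\qquad P(\lambda)=\int_0^\infty f_\lambda .$$
The multiplicities grow subexponentially as $k\to\infty$. So for each $t>0$ the series converges uniformly on $\mathcal Q$. Hence $H_\lambda(t)$ is continuous in $\lambda$, and by dominated convergence so is $P(\lambda)$. Also $H_\lambda(1)\le3\sum_km_ke^{-k}\le C$, which gives $f_\lambda\ge1/C$ on $[1,2]$.

With $b(x)=1/(e^x-1)$, we have
$$\frac{\partial H_\lambda(t)}{\partial\lambda_k}=-m_kt\,b(\lambda_kt),\qquad\frac{\partial P}{\partial\lambda_k}=m_kF_k,\qquad F_k:=\int_0^\infty tf_\lambda(t)\,b(\lambda_kt)\,dt .$$

**Lemma 6.** *Let $\rho=c_0/(K^2\Lambda)$, where $c_0>0$ is a sufficiently small absolute constant. For all $\lambda\in\mathcal Q$, all distinct $t_1,\dots,t_T>0$ and all real $v_1,\dots,v_T$,*
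$$\sup_k\ m_k\Big|F_k-\sum_jv_jb(\lambda_kt_j)\Big|>\rho .$$

*Proof.* Suppose not. Since $te^{-t}\le1$,
$$tf_\lambda(t)b(\lambda_kt)\le e^{-\lambda_kt}(1-e^{-\lambda_kt})^{m_k-1}.$$
Substitute $u=e^{-\lambda_kt}$ and use $b(x)-e^{-x}=e^{-x}b(x)$. This gives
$$0\le F_k\le\frac1{\lambda_km_k},\qquad0\le F_k-\int_0^\infty tf_\lambda(t)e^{-\lambda_kt}dt\le\frac1{m_k^2}. \tag{9}$$

Let $E(x)=\sum_jv_je^{-xt_j}$, so that $\sum_jv_jb(\lambda_kt_j)=\sum_{r\ge1}E(r\lambda_k)$. By (9) and our supposition,
$$\Big|\sum_{r\ge1}E(r\lambda_k)\Big|\le\frac1{m_k}\le\frac1{\Omega(k)}. \tag{10}$$

We show that the terms with $r\ge2$ are negligible. The number $Y=\sup_k\Omega(k)|E(\lambda_k)|$ is finite because $E$ decays exponentially. Lemma 5 and the Lipschitz bound on $\log\Omega$ give $|E(x)|\le e^{CT^3}Y/\Omega(x)$ for $x\ge2k_0-1$. Therefore
$$\sum_{r\ge2}|E(r\lambda_k)|\le e^{CT^3}Y\sum_{r\ge2}\Omega(\lambda_k)^{-\sqrt r}\le e^{CT^3}Y\,\Omega(k)^{-\sqrt2}. \tag{11}$$
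Since $\Omega(k)\ge e^{3T^4/4}$, the right side is at most $Y/(2\Omega(k))$. With (10), this gives $Y\le1+Y/2$, so $Y\le2$.

For $k\in\mathcal K$ we have $\Omega(k)^{\sqrt2}\ge e^{1.06k}$ and $m_k\ge e^k/K$. Combining the supposition with (9) and (11),
$$e^{\lambda_k}\left|\int_0^\infty tf_\lambda(t)e^{-\lambda_kt}dt-E(\lambda_k)\right|\le2K\rho+e^{-T^3}\le3K\rho\qquad(k\in\mathcal K). \tag{12}$$

Choose $g(s)=\sum_{k\in\mathcal K}c_ke^{-\lambda_ks}$ with $\sum_k|c_k|=1$ and a double zero at every $t_j-1$. This is possible because there are $2T$ homogeneous conditions on $2T+1$ unknowns. These zeros exhaust the permitted count. So $g$ does not change sign, and we may take $g\ge0$ on $\mathbb R$.

We have $\sum_kc_ke^{\lambda_k}E(\lambda_k)=\sum_jv_jg(t_j-1)=0$. Hence (12) and Lemma 4 give
$$3K\rho\ge\int_0^\infty tf_\lambda(t)g(t-1)\,dt\ge\frac1C\int_0^1g\ge\frac1C\left(\frac1{CK\Lambda}-e^{1-k_0}\right).$$
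For large $T$, the right side is at least an absolute constant times $1/(K\Lambda)$. This is a contradiction when $c_0$ is small. ∎

**Two indistinguishable integrands.** Let $\lambda^0_k=k$. Run the method on $f_{\lambda^0}$ and let $t_1,\dots,t_T$ be its nodes. For $R>0$, consider
$$\Psi_R(\lambda)=P(\lambda)-2\rho\sum_k(\lambda_k-k)^2-R\sum_j\big(H_\lambda(t_j)-H_{\lambda^0}(t_j)\big)^2 .$$
This function is upper semicontinuous on $\mathcal Q$, with values in $[-\infty,1]$. It therefore has a maximizer $\lambda$, and $\Psi_R(\lambda)\ge P(\lambda^0)>0$.

Suppose that $|\lambda_k-k|<1/4$ for all $k$. Then every partial derivative of $\Psi_R$ vanishes. With $v_j=-2Rt_j(H_\lambda(t_j)-H_{\lambda^0}(t_j))$, this gives
$$m_k\Big|F_k-\sum_jv_jb(\lambda_kt_j)\Big|=4\rho|\lambda_k-k|\le\rho\quad\text{for all }k,$$
contrary to Lemma 6.

So $|\lambda_k-k|=1/4$ for some $k$. It follows that
$$P(\lambda)\ge P(\lambda^0)+\rho/8,\qquad\sum_j\big(H_\lambda(t_j)-H_{\lambda^0}(t_j)\big)^2\le1/R .$$
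Let $\lambda^1$ be a limit point of these maximizers as $R\to\infty$. Then $f_{\lambda^1}$ and $f_{\lambda^0}$ agree at all $T$ nodes, and $P(\lambda^1)\ge P(\lambda^0)+\rho/8$.

**Passing to finitely many items.** Fix $\lambda\in\{\lambda^0,\lambda^1\}$. The vectors $(t_jb(\lambda_kt_j))_{j\le T}$, for $k\ge k_0$, span $\mathbb R^T$. Indeed, in a nontrivial linear relation among their coordinates, the term with the smallest node would dominate as $k\to\infty$. Choose $T$ indices $k$ whose vectors form a basis.

Delete all factors with $k>k_1$. This changes $(H_\lambda(t_j))_j$ by a vector that tends to zero as $k_1\to\infty$. By the inverse function theorem, a change of the $T$ chosen weights cancels it exactly, and this change also tends to zero. We obtain integrands of the form (1) with the same $T$ values as $f_\lambda$. By dominated convergence, their integrals tend to $P(\lambda)$.

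The method returns the same output on all these integrands, so $2\epsilon\ge\rho/8$. Taking logarithms,
$$L_\epsilon\le\pi\sqrt{2T+1}+C\log T .$$
If $T>L_\epsilon^2$, there is nothing to prove. Otherwise $\log T=O(\log L_\epsilon)$, and rearranging gives the theorem. ∎

### A.5 Proof of Theorem 3

All $w_{R_m}$ are obtained from suffix sums in $O(N)$ operations. Once the ratios $G_i/P$ are known, prefix sums over $m$ assemble the total gradient from (2), again in $O(N)$ operations.

Fix a partition of size $n$. Let $\eta=\epsilon/(CMn)$ with $C$ large, and let $\ell=\log(1/\eta)$. It suffices to approximate $P$ and every $G_i$ within $O(\eta P)$. Then $\log P$ and each $G_i/P$ have error $O(\eta)$. By (2), the gradient of $\log P$ has $\ell_1$-error $O(n\eta)$. These errors sum to at most $\epsilon$ over the partitions.

Theorem 1 with tolerance $\eta$ uses $O(\ell^2)$ points, so direct evaluation costs $O(n\ell^2)$. If $n<\ell^4$, then $\ell\le\bar L+4\log\ell+O(1)$, and so $\ell=O(\bar L)$. The cost is then both $O(n\bar L^2)$ and $O(\bar L^6)$. It remains to achieve cost $O(n\ell/\log n)$ when $n\ge\ell^4$.

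**Approximate values suffice.** Suppose that $\phi$ and $q$ are available only to additive error $\eta$. By (6), $|D(t)-1|\ge1/(n+2)>2\eta$ whenever $|t-\tau|\ge1$. Replace Step 1 of A.2 by ordinary bisection on $[0,n]$, stopped at length at most 1. Its right endpoint $y$ lies in $[\tau-1,\tau+2]$, so $c=y+2$ lies in $[t_*,t_*+4]$. Steps 2 and 3 already allow for the errors.

Add 1 to each computed $\Gamma_j$. The result lies in $[\Gamma_j,\Gamma_j+2]$, which preserves the error analysis and the node count in A.3. Since the quadrature weights are positive, the errors in $\phi$ and $q$ change each final sum by $O(\eta P)$.

This procedure uses $O(\ell^2)$ points. All of them lie in $[e^{-C\ell},e^{C\ell}]$. For the lower bound, each bisection in $t$ makes $O(\ell)$ steps on an interval of length at least 1. For the upper bound, no point exceeds $O((n+\ell)^2)$.

**Compressing the items.** Put $x_i=\log a_i$, and let $X$ be a sufficiently large constant multiple of $\ell$. At all the points $t$ above, the following replacements have error at most $\eta/n$:

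- If $x_i>X$, replace both $h(a_it)$ and $q(a_it)$ by 0.
- If $x_i<-X$, replace $h(a_it)$ by $-x_i-\log t$ and $q(a_it)$ by 1.

Items of the second kind enter $H$ only through their number and the sum of their $x_i$.

For the remaining items, cut $[-X,X]$ into $O(\ell n^{1/4})$ equal cells of length at most $n^{-1/4}$. By (3), $|q(e^xt)|\le1/\cos1<2$ on $|\operatorname{Im}x|\le1$. Also $\partial_xh(e^xt)=-q(e^xt)$. Cauchy's estimate bounds the $r$-th derivatives of both functions by $2\,r!$ for real $x$ and $r\ge1$, uniformly in $t$.

Lagrange interpolation at $r$ equispaced points of a cell therefore has error at most $2n^{-r/4}$. This is at most $\eta/n$ for some $r=O(\ell/\log n)$.

Let $\xi_p$ range over all $O(r\ell n^{1/4})$ interpolation points. Let $A_{ip}$ be the Lagrange coefficients of $x_i$ in its own cell. Each row has at most $r$ nonzero entries. Prefix and suffix products give them in $O(r)$ operations, after the denominators, which are common to all cells, have been computed once. For these items we use
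$$\sum_ih(a_it)\approx\sum_p\Big(\sum_iA_{ip}\Big)h(e^{\xi_p}t),\qquad
\widehat G_i\approx\sum_pA_{ip}\Big(\sum_kv_kf(t_k)\,q(e^{\xi_p}t_k)\Big).$$
These formulas use $\phi$ and $q$ with error at most $\eta$, as required. Computing each bracketed sum once, the total cost is
$$O(rn+r\ell^3n^{1/4})=O(rn)=O\big(n+n\bar L/\log n\big).$$
This proves the general bound.

Finally, suppose that $\epsilon\ge N^{-\kappa}$ and $M\le N^{1-\gamma}$, so that $\bar L=O_\kappa(\log N)$. A partition with $n_m\ge N^{\gamma/2}$ costs $O_{\kappa,\gamma}(n_m)$. All other partitions together cost $O_\kappa(N^{1-\gamma/2}\log^2N)$. The total is $O_{\kappa,\gamma}(N)$. ∎
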